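# Differential Privacy with Gaussian Noise Is Decidable for Loop-Free Programs of Every Fixed Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhusal, Chadha, Sistla and Viswanathan proved that differential privacy is *almost decidable* for loop-free programs with finite inputs and outputs, linear guards, and Gaussian and Laplace noise. Their theorem excludes a finite set of error parameters $\delta$, and this set moves with the noise level and the privacy budget.

We remove the exceptional set at every fixed *width*. Width bounds the size and the linear coefficients of each group of interacting samples that contains at least two Gaussians, and every program has finite width. For each $k$, differential privacy is decidable for programs of width at most $k$, with the program and all three rational parameters given as input. No conjecture is assumed. The algorithm contains a finite table that depends only on $k$ and whose existence we prove nonconstructively.

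We also give an explicit procedure with no bound on the width. It can fail to halt only when $\delta$ is the value, at the noise parameter, of one of finitely many polynomials determined by the program alone. For programs with only Gaussian noise, these polynomials are constants.

## 1 Introduction

Differential privacy [7] limits how much the output of a randomized computation can depend on one person's data. The guarantee is a family of inequalities between probabilities. Hand proofs of these inequalities are easy to get wrong, so it is natural to ask when a machine can check them.

The general problem is undecidable, but Barthe et al. [1] found a decidable class of programs with finite inputs and outputs and Laplace noise. Their method rests on closed forms for the output probabilities, and Gaussian noise does not give elementary closed forms. Bhusal, Chadha, Sistla and Viswanathan [3] therefore used numerical approximation for their loop-free language DiPGauss, which has both kinds of noise. Approximation establishes strict inequalities but cannot recognize an equality. This paper deals with the equalities.

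We first fix the setting. A program $P$ has a *privacy parameter* $\epsilon>0$, and its noise is proportional to $1/\epsilon$. Let $p_{u,F}(\epsilon)$ be the probability that on input $u$ its output lies in $F$. Given an adjacency relation $\Phi$, a *budget* $\epsilon_{\rm prv}>0$ and an *error parameter* $\delta\in[0,1]$, we must decide whether

$$p_{u,F}(\epsilon)-e^{\epsilon_{\rm prv}}\,p_{u',F}(\epsilon)\le\delta\qquad\text{for all }(u,u')\in\Phi\text{ and all }F. \tag{1}$$

The three parameters are rational. The main theorem of [3] gives a procedure that halts whenever $\delta$ is outside a finite set $\mathsf D_{P,\epsilon,\epsilon_{\rm prv},\Phi}$ of *critical* values.

The critical set depends on $\epsilon$ and $\epsilon_{\rm prv}$, so the theorem does not give decidability even for one fixed program. It also excludes every true claim of pure differential privacy, since $\delta=0$ is then critical.

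**Contributions.** Our first result has no exceptional values. We assign to each DiPGauss program a syntactic *width* (Definition 2). Width does not depend on $\epsilon$, the input domain, or the thresholds, and it does not grow under adaptive sequential composition.

- *For every fixed $k$, problem (1) is decidable for programs of width at most $k$, with $P,\Phi,\epsilon,\epsilon_{\rm prv},\delta$ all part of the input* (Theorem 11).

In particular, for every DiPGauss program, the set of rational triples $(\epsilon,\epsilon_{\rm prv},\delta)$ at which it is private is decidable. This includes $\delta=0$. The result extends to an unbounded loop that carries only finite state between rounds (Corollary 12). It cannot follow from approximability alone: with a suitable computable density in place of the Gaussian, the problem is undecidable for a single program (Proposition 5).

The proof writes each output probability as a polynomial in two kinds of numbers.

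1. Exponentials and iterated Gaussian integrals carry all dependence on the parameters, inputs and thresholds. There are infinitely many of them, but Beukers' refinement of the Siegel–Shidlovskii theorem determines all their relations.
2. The remaining numbers are $(2\pi)^{-1/2}$ and solid angles of cones. We do not know their relations with the first kind. At fixed width, however, there are only finitely many of them, so by Hilbert's basis theorem a finite table describes all those relations.

We prove that this table exists, but we do not compute it. We also do not obtain a single decision procedure for all widths.

Our second result concerns an explicit procedure, $\mathsf{Refine}$, which needs neither a table nor a width bound.

- *Every program $P$ has a finite set $\Pi_P$ of rational polynomials such that $\mathsf{Refine}$ halts unless $\delta$ is the value of one of them at $\epsilon$. Every rational critical value has this form. If $P$ uses only Gaussian noise, the polynomials are constants* (Theorem 15).

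Thus one finite exceptional set serves for all budgets, and for Gaussian programs one finite set serves for all budgets and all noise levels. With Laplace noise, rational critical values really can vary with $\epsilon$ (Example 1).

**Organization.** Section 2 collects definitions and quoted results, and Section 3 works through an example. Section 4 describes the language and defines width. Section 5 gives the verification procedures, assuming a zero test. Section 6 constructs that test and proves decidability. Section 7 locates the critical parameters. Sections 8 and 9 discuss related work and open problems.

## 2 Preliminaries

We write $\mathbb A$ for the field of real algebraic numbers, in which arithmetic and equality are computable, and we put $\kappa=(2\pi)^{-1/2}$. For a linear subspace $V\subseteq\mathbb R^n$, let $\gamma_V$ be the standard Gaussian measure on $V$ and $\varphi_V$ its density. If $V=\{0\}$, then $\gamma_V$ is the unit point mass. The standard Laplace density is $e^{-|y|}/2$. Polyhedra are closed and may be unbounded.

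**Differential privacy.** Inputs and outputs range over finite sets, and $\Phi$ is any binary relation on inputs.

**Definition 1.** A *test* is a triple $(u,u',F)$, where $(u,u')\in\Phi$ and $F$ is a set of outputs. Its *gap* is
$$p_{u,F}(\epsilon)-e^{\epsilon_{\rm prv}}p_{u',F}(\epsilon)-\delta .$$
The program is *$(\epsilon_{\rm prv},\delta)$-differentially private* at $\epsilon$ if no gap is positive. Its *critical set* is
$$\mathsf D_{P,\epsilon,\epsilon_{\rm prv},\Phi}=\Big\{\max_F\big(p_{u,F}(\epsilon)-e^{\epsilon_{\rm prv}}p_{u',F}(\epsilon)\big):(u,u')\in\Phi\Big\}.$$

This is the critical set of [3], where the maximum is written as a sum of positive parts. In proofs we write $t$ for $\epsilon$ and $r$ for $\epsilon_{\rm prv}$.

**Iterated Gaussian integrals.** For words whose letters are nonnegative reals, define
$$I_\emptyset(s)=1,\qquad I_{aw}(s)=\int_0^s e^{-a\sigma^2}I_w(\sigma)\,d\sigma,\qquad J_w=I_w(1).$$
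Let $|w|$ be the length of $w$, and let $s^2w$ be obtained by multiplying each letter by $s^2$. A change of variables gives $I_w(s)=s^{|w|}J_{s^2w}$. Splitting a product of simplices according to the order of the coordinates gives the standard shuffle identity

$$J_wJ_{w'}=\sum_{w''}J_{w''}, \tag{2}$$

where $w''$ ranges, with multiplicity, over the interleavings of $w$ and $w'$.

The same rule defines the *shuffle algebra* on formal linear combinations of words. Over an ordered alphabet, a *Lyndon word* is a nonempty word that is lexicographically smaller than each of its proper nonempty suffixes.

**Theorem 1** (Radford [14]). *Over a field of characteristic zero, the shuffle algebra on a totally ordered alphabet is the polynomial algebra freely generated by the Lyndon words.*

**E-functions.** We need only rational coefficients. A series $\sum_N\alpha_Nz^N/N!$ with $\alpha_N\in\mathbb Q$ is an *E-function* if it satisfies a nonzero linear differential equation over $\mathbb Q(z)$, and both $|\alpha_N|$ and the least common denominator of $\alpha_0,\dots,\alpha_N$ grow at most exponentially.

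**Theorem 2** (Beukers [2, Corollary 1.4]). *Let $f=(f_1,\dots,f_n)$ be a vector of E-functions with $f'=Mf$, where $M$ is a matrix over $\mathbb Q(z)$ with no pole at $1$. If the $f_i$ are linearly independent over $\overline{\mathbb Q}(z)$, then the numbers $f_i(1)$ are linearly independent over $\overline{\mathbb Q}$.*

## 3 Motivating Example: The Gaussian Sparse Vector Technique

The running example of [3] adds Gaussian noise of standard deviation $2/\epsilon$ to a threshold and $4/\epsilon$ to each of $N$ query answers. It reports the first noisy answer that reaches the noisy threshold.

Take $N=2$, threshold $0$, and answers $(0,1)$. In terms of independent standard Gaussians $\xi_0,\xi_1,\xi_2$, nothing is reported exactly when
$$2\xi_1-\xi_0<0,\qquad 2\xi_2-\xi_0<-\epsilon/2 .$$
Lemma 7 below gives the probability of this event as
$$\omega-\frac{\kappa\,\epsilon}{4\sqrt5}\,J_{(\epsilon^2/40)}-\frac{\kappa^2\epsilon^2}{40\sqrt6}\,J_{(\epsilon^2/40,\;\epsilon^2/960)},\qquad\text{where }\ \omega=\frac14+\frac{\arcsin(1/5)}{2\pi}.$$

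The constant $\omega$ is the probability of the cone obtained by setting both right-hand sides to zero. Changing $\epsilon$, the threshold, or the answers changes the algebraic coefficients and the numbers $J_w$. It does not change $\kappa$ or $\omega$. So all equality questions about these probabilities are questions about the same two numbers, over a field in which we shall be able to compute exactly.

## 4 Program Syntax and Semantics

### 4.1 Syntax

We recall DiPGauss from [3]. A program has *finite variables* $x$, which range over a given finite set $\mathsf{DOM}\subset\mathbb Q$, and *real variables* $\mathbf r$. Its statements are
$$S::=x\gets d\ \mid\ \mathbf r\gets\mathcal N(x,a/\epsilon)\ \mid\ \mathbf r\gets\mathsf{Lap}(x,a/\epsilon)\ \mid\ \mathbf r\gets R\ \mid\ \mathsf{if}\ B\ \mathsf{then}\ S\ \mathsf{else}\ S\ \mid\ \mathsf{skip}\ \mid\ S;S .$$
Here $d\in\mathsf{DOM}$, $a\in\mathbb Q_{>0}$, and $R$ is a rational affine expression in real variables. A guard $B$ compares two operands by one of $<,\le,=,\ne,\ge,>$, each operand being such an expression or a finite variable.

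Inputs and outputs are valuations of designated finite variables. Every non-input variable is assigned before it is read. We call a program *Gaussian* if it has no Laplace statement.

### 4.2 Semantics

Fix an input and a control path. These determine the values of the finite variables along the path. The $i$th sample has the form $\mu_i+(a_i/\epsilon)\xi_i$, where the $\xi_i$ are independent standard Gaussian or standard Laplace variables.

After substitution and multiplication by $\epsilon$, each condition on the path reads $v\cdot\xi\sim b\epsilon$ with $v$ and $b$ rational. If $v\neq0$, we scale the condition so that $v$ has coprime integer entries, and we call $v$ a *guard vector*. Guard vectors do not depend on the input, on $\epsilon$, or on additive constants.

**Lemma 3.** *Given $P,u,F$, one can compute a set of paths $\tau$ and rational polyhedra $Q_\tau$ such that, for all $t>0$,*
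$$p_{u,F}(t)=\sum_\tau\Pr[\xi\in tQ_\tau].$$
*The normals of the inequalities defining $Q_\tau$ are guard vectors of $\tau$, up to sign. The function $p_{u,F}$ is either identically zero or everywhere positive, and one can decide which.*

*Proof.* Sum over the paths whose output lies in $F$. A condition with $v=0$ has the same truth value for all $t>0$. A condition with $v\ne0$ holds with equality only on a null set. Hence each path either has probability zero or is described, up to a null set, by weak inequalities $\pm v\cdot\xi\le bt$.

The densities are positive everywhere. So a summand is positive exactly when $Q_\tau$ has nonempty interior, which linear programming decides. ∎

### 4.3 Width

Join two samples on a path if some guard vector of the path is nonzero in both coordinates. The connected components are the *blocks* of the path. Each guard vector is supported in one block.

**Definition 2.** Let $k\ge1$. A program has *width at most $k$* if, on every control path, every block that contains two or more Gaussian samples has at most $k$ samples and has guard vectors with entries in $[-k,k]$.

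Blocks with at most one Gaussian are unrestricted, and so is the number of blocks. Every program has a finite, computable width.

The program of Section 3 has width $N+1$, for any threshold and any domain of answers. Width at most $k$ is preserved when programs are run in sequence and pass information through finite variables.

## 5 Checking Differential Privacy for DiPGauss Programs

At rational $\epsilon$, output probabilities can be approximated to any precision [3, Section 6]. The same is therefore true of gaps. The following procedure is a small variation on the one in [3].

> **Procedure $\mathsf{Refine}(P,\Phi,\epsilon,\epsilon_{\rm prv},\delta)$**
>
> 1. List all tests $(u,u',F)$. Using Lemma 3, delete those with $p_{u,F}\equiv0$.
> 2. For $\varrho=1,2,\dots$, enclose each remaining gap in a rational interval of length at most $2^{-\varrho}$.
>    - If some interval lies in $(0,\infty)$, return $\mathsf{Not\_DP}$.
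>    - If every interval lies in $(-\infty,0)$, return $\mathsf{DP}$.

Given a subroutine that recognizes zero gaps, let $\mathsf{Decide}$ be the same procedure, except that step 1 also deletes every test whose gap is zero.

**Lemma 4.** *Both procedures return only correct answers. $\mathsf{Decide}$ always halts. $\mathsf{Refine}$ halts unless some test with $p_{u,F}(\epsilon)>0$ has gap zero.*

*Proof.* No deleted test has a positive gap, so the answers are correct. If all remaining gaps are nonzero, then for large $\varrho$ no interval contains $0$, and step 2 returns. ∎

The argument of [3] applies to any computable density with finite mean and variance. At that level of generality, exceptions are unavoidable.

**Proposition 5.** *There is a computable, continuous, compactly supported density such that problem (1) is undecidable for a fixed adjacency relation and a fixed program that draws one sample from this density.*

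*Proof.* Let $\Psi_0$ be the distribution function of the density $\max(2-|x|,0)/4$. For $n\ge1$, choose uniformly computable $C^1$ functions $\beta_n$, with uniformly computable derivatives, such that $\beta_n$ is supported in $[\frac34 2^{-n},\frac54 2^{-n}]$, $\beta_n(2^{-n})>0$, and $|\beta_n'|\le1$.

Let $T_n\in\mathbb N\cup\{\infty\}$ be the running time of the $n$th Turing machine, and put
$$\Psi=\Psi_0+\sum_{n\ge1}2^{-n-3-T_n}\beta_n .$$
The reals $2^{-T_n}$ are uniformly computable, and $\Psi_0'\ge1/4$ on $[0,1]$. Hence $\Psi'$ is a density of the required kind.

On input $u$, the program draws $\xi/\epsilon$ with $\xi\sim\Psi$, and outputs $1$ if this value is at most $1$ and $0$ otherwise. On input $u'$ it outputs $0$. For $\Phi=\{(u,u')\}$, it is private exactly when $\Psi(\epsilon)\le\delta$. At $\epsilon=2^{-n}$ and $\delta=\Psi_0(2^{-n})\in\mathbb Q$, this says that machine $n$ does not halt. ∎

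## 6 Computing Output Probabilities Exactly

We now construct the subroutine that $\mathsf{Decide}$ needs.

### 6.1 A normal form

We first integrate out the Laplace samples. The integration is of the kind used in [1]. In addition, we keep track of the normals that it creates.

**Lemma 6.** *Let $Z$ and $Y$ be independent vectors of $n$ standard Gaussian and $m$ standard Laplace variables. Let $Q\subseteq\mathbb R^{n+m}$ be defined by rational inequalities with normals in a finite set $H$. One can compute finitely many rational polyhedra $Q_j\subseteq\mathbb R^n$, polynomials $f_j\in\mathbb Q[t,z]$ and rational linear forms $\psi_j(t,z)$ such that*
$$\Pr[(Z,Y)\in tQ]=\sum_j\int_{tQ_j}f_j\,e^{\psi_j}\,d\gamma_{\mathbb R^n}\qquad\text{for all }t>0 .$$
*The normals defining the $Q_j$ lie in a finite set that depends only on $H,n,m$.*

*Proof.* Call $\mathbf 1_{tQ'}(z,y)\,f\,e^{\psi}$ a *term* if $Q'$ is a rational polyhedron, $f$ is a rational polynomial in $(t,z,y)$, and $\psi$ is a rational linear form in $(t,z,y)$ satisfying

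$$\psi\le-\|y\|_1\quad\text{on }tQ',\text{ for all }t>0. \tag{3}$$

Each term is integrable against $d\gamma_{\mathbb R^n}(z)\,dy$. Splitting by the signs of the $y_i$ writes $\mathbf 1_{tQ}2^{-m}e^{-\|y\|_1}$ as a sum of terms, almost everywhere. It suffices to show that integrating a term over $y_m$ gives, almost everywhere, a sum of terms in $z$ and $y'=(y_1,\dots,y_{m-1})$.

The inequalities involving $y_m$ read $y_m\ge L_i$ or $y_m\le U_j$, where $L_i,U_j$ are rational linear forms in $(t,z,y')$. Remove repetitions from each list. Use $-\infty$ or $+\infty$ if a list is empty.

For each $(i,j)$, consider the region where $L_i$ is the largest lower bound, $U_j$ is the smallest upper bound, $L_i\le U_j$, and the inequalities not involving $y_m$ hold. This region is $tQ_{ij}$ for a rational polyhedron $Q_{ij}$. For each $t>0$, distinct regions overlap in a null set.

The function $fe^\psi$ has an antiderivative $ge^\psi$ in $y_m$, where $g$ is a computable rational polynomial. By (3), this antiderivative tends to zero at an infinite endpoint. A finite endpoint belongs to $tQ'$, so substituting it for $y_m$ preserves (3) with $y'$ in place of $y$. Thus each region contributes at most two terms.

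Finally, the initial splitting adds only signed coordinate vectors to $H$. Each elimination keeps the normals with $v_m=0$ and adds normals $\pm(v/v_m-v'/v'_m)$ formed from pairs of old ones. Neither operation involves the right-hand sides. ∎

Next we treat Gaussian integrals. A *cell* is a triple $(V,Q,b)$, where $V\subseteq\mathbb R^n$ is a rational subspace, $Q$ is a rational polyhedron with nonempty interior in $V$, and $b\in V$ is rational. Write $Q_t=tQ+b$.

Each nonempty face $G$ of $Q$ has its own cell $(V_G,\pi_GG,\pi_Gb)$, where $V_G$ is the linear space parallel to $G$ and $\pi_G$ is the orthogonal projection onto $V_G$. We write $G_t=t\,\pi_GG+\pi_Gb$.

Suppose $Q$ is given by inequalities in $\mathbb R^n$. Let $H_0$ be the set of normals of those that are tight on all of $G$, and $H_1$ the set of normals of the others. Then $V_G=H_0^\perp$. The *angle* of $G$ is the Gaussian measure of its recession cone,

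$$\omega(G)=\gamma_{V_G}\{x\in H_0^\perp: v\cdot x\le0\text{ for all }v\in H_1\}. \tag{4}$$

Our algorithms treat an angle as a symbol named by the pair $(H_0,H_1)$.

If $G$ is a facet of $Q$, let $\nu_G\in V$ be its outer unit normal. Its *height* is $h_G(t)=\nu_G\cdot(tx+b)$, for any $x\in G$, and its *letter* is $a_G(t)=h_G(t)^2/2$. Since $\nu_G$ is a rational vector divided by its length,
$$h_G\in\mathbb A[t],\qquad h_G\nu_G\in\mathbb Q[t]^n,\qquad a_G\in\mathbb Q[t].$$

**Lemma 7.** *Let $(V,Q,b)$ be a cell and let $s,t>0$. Then*

$$\gamma_V(sQ_t)=\sum_{Q=G_0\supset G_1\supset\dots\supset G_\ell}\kappa^\ell\,h_1(t)\cdots h_\ell(t)\;\omega(G_\ell)\;I_{a_1(t)\cdots a_\ell(t)}(s). \tag{5}$$

*The sum is over all $\ell\ge0$ and all chains in which $G_i$ is a facet of $G_{i-1}$. Here $h_i$ and $a_i$ are the height and letter of $G_i$ in the cell of $G_{i-1}$.*

*Moreover, for $v\in V$ and every polynomial $f$,*

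$$\int_{Q_t}(v\cdot x)f\,d\gamma_V=\int_{Q_t}\partial_vf\,d\gamma_V-\kappa\sum_{G\text{ facet}}(v\cdot\nu_G)\,e^{-a_G(t)}\int_{G_t}f\big(h_G(t)\nu_G+x\big)\,d\gamma_{V_G}. \tag{6}$$

*Proof.* The facet of $Q_t$ corresponding to $G$ is $h_G(t)\nu_G+G_t$. For $x\in V_G$ we have
$$\varphi_V(h\nu_G+x)=\kappa e^{-h^2/2}\varphi_{V_G}(x).$$
Gaussian decay justifies the divergence theorem on unbounded polyhedra. Applying it to the vector field $vf\varphi_V$ gives (6).

We prove (5) by induction on $d=\dim V$. For $d=0$, both sides are $1$. For $d>0$, we have $\gamma_V(sQ_t)=\int_{Q_t}s^d\varphi_V(sx)\,dx$, and the derivative of the integrand in $s$ is $s^{d-1}\operatorname{div}_x\big(x\,\varphi_V(sx)\big)$. Therefore
$$\frac{d}{ds}\gamma_V(sQ_t)=\kappa\sum_{G\text{ facet}}h_G(t)\,e^{-a_G(t)s^2}\,\gamma_{V_G}(sG_t).$$

The set $sQ_t$ is defined by the inequalities $\nu_G\cdot x\le s\,h_G(t)$. As $s\downarrow0$, its indicator converges almost everywhere to that of the recession cone, so $\gamma_V(sQ_t)\to\omega(Q)$. Integrate from $0$ to $s$ and apply the induction hypothesis. ∎

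The angles in (5) depend only on normals. This is the reason for integrating from $s=0$, and it gives part (b) of the next theorem.

**Theorem 8** (Normal form). *Given $P,u,F$, one can compute a finite expansion, valid for all $t>0$,*

$$p_{u,F}(t)=\sum_j c_j(t)\,m_j\,e^{R_j(t)}\,J_{w_j(t)}, \tag{7}$$

*with the following properties.*

*(a) We have $c_j\in\mathbb A[t]$ and $R_j\in\mathbb Q[t]$, and $m_j$ is a monomial in $\kappa$ and angles. The letters of $w_j$ are nonzero polynomials in $\mathbb Q[t]$ that are nonnegative on $\mathbb R$. The polynomial $c_j$ vanishes wherever a letter of $w_j$ does.*

*(b) For each $k$ there is a finite set $\Omega_k$ containing every angle name used for any program of width at most $k$.*

*(c) If $P$ is Gaussian, the expansion has the form $\sum_w p_w\,t^{|w|}J_{t^2w}$. Here the $w$ are words over $\mathbb Q_{>0}$, and the $p_w$ are polynomials over $\mathbb A$ in $\kappa$ and angles, independent of $t$.*

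*Proof.* By Lemma 3 and independence, $p_{u,F}$ is a sum of products of probabilities, with one factor for each block. By (2), expansions satisfying (a) are closed under sums and products, and so are expansions of the form in (c). Hence it suffices to treat one block.

Apply Lemma 6 and discard the polyhedra with empty interior. If $\psi_j=\lambda\cdot z+\mu t$, completing the square gives
$$\int_{tQ_j}f_j\,e^{\psi_j}\,d\gamma_{\mathbb R^n}=e^{\mu t+|\lambda|^2/2}\int_{tQ_j-\lambda}f_j(t,x+\lambda)\,d\gamma_{\mathbb R^n}.$$
The last integral is that of a rational polynomial over the cell $(\mathbb R^n,Q_j,-\lambda)$.

On a rational subspace $V$, each coordinate function equals $v\cdot x$ for a rational $v\in V$. So (6) applies to every monomial of positive degree in $x$, and each integral it produces has smaller dimension or smaller degree. Repeating this leaves a sum of measures $\gamma_{V_G}(G_t)$ for faces $G$ of $Q_j$. Each is multiplied by an element of $\mathbb A[t]$, a power of $\kappa$, and the exponential of a rational polynomial.

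Now apply (5) with $s=1$, and drop the chains in which some $h_i$ is the zero polynomial. Since $a_i=h_i^2/2$, this proves (a).

For (b), first suppose that the block has at most one Gaussian. Then its cones have dimension at most one, so its angles are $0$, $1/2$ or $1$. We compute these and absorb them into $c_j$.

Every other block has at most $k$ coordinates and integer normals with entries in $[-k,k]$. By Lemma 6, the normals of its polyhedra $Q_j$ lie in a finite set depending only on $k$. By (4), the angle names are pairs of subsets of that set.

For (c), there is nothing to eliminate and no square to complete. Apply (5) with $b=0$ and $s=1$. Every height is then a constant multiple of $t$, and every letter is a rational multiple of $t^2$. ∎

### 6.2 A field with decidable equality

The first step of the next proof is the independence argument of Deneufchâtel et al. [6], specialized to our integrals.

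**Lemma 9.** *The numbers $e^rJ_w$, for $r\in\mathbb Q$ and words $w$ over $\mathbb Q_{>0}$, are linearly independent over $\mathbb A$.*

*Proof.* *Step 1: the functions.* We show that the $I_w(s)$ are linearly independent over the differential field $\mathcal C=\mathbb C(s,\,e^{rs^2}:r\in\mathbb Q)$.

Suppose not. Choose a nontrivial relation $\sum c_wI_w=0$ whose maximal word length $\ell$ is least and which, subject to this, has the fewest words of length $\ell$. Then $\ell\ge1$. Normalize it so that $c_{a_0w_0}=1$ for some word $a_0w_0$ of length $\ell$. Differentiation gives
$$\sum_w\Big(c_w'+\sum_a c_{aw}e^{-as^2}\Big)I_w=0 .$$
This relation has no longer words and has fewer words of length $\ell$, so it is trivial. Hence $c_w$ is constant when $|w|=\ell$, and
$$c_{w_0}'=-\sum_a c_{aw_0}e^{-as^2}.$$

Choose an integer $D>0$ such that $c_{w_0}\in\mathbb C(s)(\theta)$ for $\theta=e^{-s^2/D}$, and such that $aD$ is an integer for each $a$ in this sum. The function $\theta$ is transcendental over $\mathbb C(s)$, so $c_{w_0}$ has a formal Laurent expansion in $\theta$. Differentiation acts on it term by term.

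The coefficient $g\in\mathbb C(s)$ of $\theta^{a_0D}$ therefore satisfies $g'-2a_0sg=-1$. If $g$ has a finite pole, so does the left side. If $g$ is a nonzero polynomial, the left side has positive degree. If $g=0$, the left side is zero. Each case is a contradiction.

*Step 2: the values.* For $w=a_1\cdots a_\ell$, put
$$f_{r,w}(z)=\int_{1>s_1>\dots>s_\ell>0}\exp\Big(z\Big(r-\sum_i a_is_i^2\Big)\Big)\,ds_1\cdots ds_\ell ,$$
with $f_{r,\emptyset}=e^{rz}$. Then $f_{r,w}(s^2)=e^{rs^2}s^{-\ell}I_w(s)$. By Step 1 and the independence of the functions $e^{rs^2}$ over $\mathbb C(s)$, the $f_{r,w}$ are linearly independent over $\mathbb C(z)$.

The recursion for $I_w$ gives
$$f_{r,\emptyset}'=rf_{r,\emptyset},\qquad 2z\,f_{r,aw}'=(2rz-|aw|)\,f_{r,aw}+f_{r-a,w}.$$
So every finite family of these functions extends to a finite family satisfying a system $f'=Mf$ whose only possible finite pole is $0$.

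The coefficient $\alpha_N$ of $z^N/N!$ in $f_{r,w}$ is the integral of $(r-\sum a_is_i^2)^N$ over the simplex. It is rational, and $|\alpha_N|\le(|r|+\sum a_i)^N$. Integrating a monomial of degree at most $2N$ over the simplex divides it by $\ell$ integers, each at most $2N+\ell$. Thus, if $D$ is a common denominator of $r,a_1,\dots,a_\ell$, then
$$D^N\operatorname{lcm}(1,\dots,2N+\ell)^\ell$$
is a common denominator of $\alpha_0,\dots,\alpha_N$. It grows at most exponentially in $N$.

Hence the $f_{r,w}$ are E-functions. Theorem 2 applies, and $f_{r,w}(1)=e^rJ_w$. ∎

Let $\mathcal E\subset\mathbb R$ be the $\mathbb A$-span of the numbers in Lemma 9. By (2), it is a ring with computable multiplication. By Lemma 9, equality in $\mathcal E$ is decided by comparing coefficients. Its fraction field $\mathbb F\subset\mathbb R$ therefore has computable arithmetic and decidable equality.

### 6.3 The zero test and decidability

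**Lemma 10.** *For each $k$ there is an algorithm that decides whether a given expression of the following kind is zero: a polynomial over $\mathbb Q$ in numbers $e^r$ with $r\in\mathbb Q$ and in probabilities $p_{u,F}(t)$, where $t\in\mathbb Q_{>0}$ and the programs have width at most $k$.*

*Proof.* Let $x=(x_1,\dots,x_d)$ list $\kappa$ and the angles named in $\Omega_k$. The set
$$\mathfrak I_k=\{f\in\mathbb F[X_1,\dots,X_d]:f(x)=0\}$$
is an ideal. By Hilbert's basis theorem it is finitely generated, so it has a finite Gröbner basis $\mathcal G_k$ for the lexicographic order [5, Chapter 2]. Each element of $\mathbb F$ has a finite description. Thus $\mathcal G_k$ is a finite table depending only on $k$, and we build it into the algorithm.

Given an expression, replace each probability by its expansion (7) at the given rational $t$. Terms with a zero letter vanish by Theorem 8(a), and all remaining letters are positive rationals. Replace $\kappa$ and the angles by the corresponding variables $X_i$, as Theorem 8(b) permits. This produces $f\in\mathcal E[X_1,\dots,X_d]$ such that the expression equals $f(x)$.

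Now $f(x)=0$ if and only if division of $f$ by $\mathcal G_k$ leaves remainder zero. The division uses only arithmetic and equality tests in $\mathbb F$. ∎

Gaps are expressions of this kind. Lemmas 4 and 10 therefore give our main result.

**Theorem 11.** *For every fixed $k\ge1$, the following problem is decidable. Given a DiPGauss program $P$ of width at most $k$, an adjacency relation $\Phi$, and rational numbers $\epsilon>0$, $\epsilon_{\rm prv}>0$ and $\delta\in[0,1]$, determine whether $P$ is $(\epsilon_{\rm prv},\delta)$-differentially private at $\epsilon$.*

*In particular, for every DiPGauss program and every adjacency relation, the set of rational triples $(\epsilon,\epsilon_{\rm prv},\delta)$ at which the program is private is decidable.*

*Remark.* The table $\mathcal G_k$ is the only nonconstructive ingredient. For $k=1$ we can take $x=(\kappa)$. The table is then empty if $\kappa$ is transcendental over $\mathbb F$, as we expect, and otherwise consists of the minimal polynomial of $\kappa$. The theorem holds in either case.

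The zero test also handles some unbounded loops. An *iterated program* repeats a DiPGauss statement until the valuation of its finite variables enters a given halting set. Every round draws fresh samples, and real variables are discarded between rounds. Nontermination counts as an additional output.

**Corollary 12.** *For every fixed $k$, problem (1) is decidable for iterated programs whose body has width at most $k$.*

*Proof.* The valuations form a finite Markov chain whose transition probabilities have the form $p_{u,F}(\epsilon)$. Lemma 3 determines its transition graph. Let $T$ be the transition matrix restricted to the non-halting states from which the halting set is reachable. Then $\mathrm{Id}-T$ is invertible.

By Cramer's rule, each gap is a quotient of two expressions of the kind in Lemma 10, with nonzero denominator $\det(\mathrm{Id}-T)$. So each gap can be tested for zero and, if it is nonzero, approximated until its sign is known. ∎

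## 7 Locating the Critical Parameters

We now drop both the width bound and the table, and ask where $\mathsf{Refine}$ can fail to halt. The first lemma says that finitely many unknown constants can interfere with Lemma 9 only at finitely many letters.

For $A\subseteq\mathbb Q_{>0}$, let $\mathbb F_A$ be the field generated over $\mathbb A$ by all $e^r$ with $r\in\mathbb Q$ and all $J_w$ with $w$ a word over $A$. We order letters numerically.

**Lemma 13.** *Let $A\subseteq\mathbb Q_{>0}$ and $x\in\mathbb R^d$. There is a set $B\subseteq\mathbb Q_{>0}\setminus A$ with $|B|\le d$ and the following property. As $w$ ranges over the Lyndon words over $\mathbb Q_{>0}\setminus B$ that contain a letter outside $A$, the numbers $J_w$ are algebraically independent over $\mathbb F_A(x)$.*

*Proof.* By Lemma 9, the $J_w$ are linearly independent over $\mathbb F_\emptyset$. By (2) and Theorem 1, those with $w$ Lyndon are algebraically independent over $\mathbb F_\emptyset$, and those with $w$ a Lyndon word over $A$ generate $\mathbb F_A$ over $\mathbb F_\emptyset$. So the set $Y$ of the remaining Lyndon values is algebraically independent over $\mathbb F_A$.

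Choose a maximal subset $Y'\subseteq Y$ that is algebraically independent over $\mathbb F_A(x)$. The elements of $Y\setminus Y'$ are algebraically independent over $\mathbb F_A(Y')$ and algebraic over $\mathbb F_A(Y')(x)$. Hence there are at most $d$ of them. Form $B$ by taking one letter outside $A$ from each of the corresponding words. ∎

Call a vanishing sum of nonzero terms *minimal* if no proper nonempty subsum vanishes.

**Lemma 14.**

*(a) If $p,q$ are real and $q\ne0$, then $p-e^rq=\delta$ has at most two solutions $(r,\delta)\in\mathbb Q^2$.*

*(b) Let $W\subset\mathbb R$ be a nonzero finite-dimensional $\mathbb Q$-vector space, and let $N\ge2$. There is a finite set $S\subset\mathbb Q$ with the following property. In every minimal vanishing sum $\sum_i y_ie^{s_i}$ with at most $N$ terms, $y_i\in W$ and $s_i\in\mathbb Q$, all differences $s_i-s_j$ lie in $S$.*

*Proof.* (a) Three solutions would have distinct $r_i$ and distinct $\delta_i$, and would satisfy
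$$(\delta_1-\delta_2)(e^{r_3}-e^{r_1})=(\delta_1-\delta_3)(e^{r_2}-e^{r_1}).$$
This contradicts the linear independence of $e^{r_1},e^{r_2},e^{r_3}$ over $\mathbb Q$.

(b) Since $e$ is transcendental, $\mathbb Q(e)$ has a valuation that is trivial on $\mathbb Q$ and positive at $e$. By Chevalley's extension theorem, it extends to a valuation $\operatorname{val}$ of the field $\mathbb R$, with values in an ordered abelian group. The homomorphism $s\mapsto\operatorname{val}(e^s)$ is injective on $\mathbb Q$.

Elements with distinct valuations are linearly independent over $\mathbb Q$, so $\operatorname{val}$ takes finitely many values on $W\setminus\{0\}$. Consequently
$$S_1=\{s\in\mathbb Q:\operatorname{val}(e^s)=\operatorname{val}(y)-\operatorname{val}(y')\text{ for some nonzero }y,y'\in W\}$$
is finite. It is symmetric and contains $0$.

In a vanishing sum, two terms have the same valuation, say the first two. Then $s_2-s_1\in S_1$, which settles sums of two terms.

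For a longer minimal sum, merge these two terms into $(y_1+y_2e^{s_2-s_1})e^{s_1}$. The result is a shorter minimal vanishing sum with coefficients in the finite-dimensional space $W'=\sum_{s\in S_1}e^sW$. By induction on $N$, there is a finite set $S'\ni0$ for $W'$ and $N-1$. Take $S=S_1+S'$. ∎

Say that $(P,\Phi)$ *preserves supports* if, for each $(u,u')\in\Phi$, every output of positive probability on $u$ has positive probability on $u'$. For $\Pi\subset\mathbb Q[t]$, write $\Pi(\epsilon)$ for the set of values of its elements at $\epsilon$.

**Theorem 15.** *For every DiPGauss program $P$ there is a finite set $\Pi_P\subset\mathbb Q[t]$ such that the following hold for all $\Phi$ and all rational $\epsilon>0$, $\epsilon_{\rm prv}>0$ and $\delta\in[0,1]$.*

1. *We have $\mathsf D_{P,\epsilon,\epsilon_{\rm prv},\Phi}\cap\mathbb Q\subseteq\Pi_P(\epsilon)$, and $\mathsf{Refine}$ halts whenever $\delta\notin\Pi_P(\epsilon)$.*
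2. *If $\delta=0$ or $(P,\Phi)$ preserves supports, then $\mathsf{Refine}$ also halts whenever $\epsilon_{\rm prv}\notin\Pi_P(\epsilon)$.*

*If $P$ is Gaussian, then $\Pi_P$ can be chosen to consist of constants, with $|\Pi_P|$ bounded by a computable function of $P$.*

*Proof.* Fix inputs $u,u'$ and an output set $F$, and write $p=p_{u,F}$ and $q=p_{u',F}$. A *tie* is a rational triple $(t,r,\delta)$ with $t>0$ and $p(t)-e^rq(t)=\delta$. We shall find a finite set $\Pi\subset\mathbb Q[t]$ such that

$$\text{every tie has }\delta\in\Pi(t),\text{ and also }r\in\Pi(t)\text{ if }q(t)\ne0. \tag{8}$$

Let $\Pi_P$ be the union of these sets over the finitely many choices of $(u,u',F)$. A rational critical value gives a tie. By Lemma 4, a run of $\mathsf{Refine}$ that does not halt gives a tie with $p(t)>0$. Under either hypothesis of part 2, that tie also has $q(t)>0$. So (8) implies both parts.

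We may ignore any finite set of values of $t$. Indeed, a fixed $t$ admits at most two pairs $(r,\delta)$ if $q(t)\ne0$, by Lemma 14(a), and at most one $\delta$ if $q(t)=0$. We add these numbers to $\Pi$ as constants.

Let $x\in\mathbb R^d$ list $\kappa$ and the angles in the expansions of $p$ and $q$.

*Gaussian programs.* Write
$$p(t)=\sum_wp_w\,t^{|w|}J_{t^2w},\qquad q(t)=\sum_wq_w\,t^{|w|}J_{t^2w}$$
as in Theorem 8(c), and let $L$ be the number of distinct letters in these words $w$. Take $B$ from Lemma 13 with $A=\emptyset$. At most $dL$ values $t>0$ have $t^2a\in B$ for one of these letters $a$. Ignore them.

For every other rational $t>0$, Theorem 1 expresses the $J_{t^2w}$ as linearly independent rational polynomials in Lyndon values. By Lemma 13, those values are algebraically independent over $\mathbb F_\emptyset(x)$. So the $J_{t^2w}$ are linearly independent over that field, and a tie forces
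$$p_\emptyset-e^rq_\emptyset=\delta,\qquad p_w=e^rq_w\quad\text{for }w\ne\emptyset .$$

These equations do not involve $t$. There are three cases.

- If $q_w\ne0$ for some $w\ne\emptyset$, the equations determine $r$ and $\delta$.
- If $q_\emptyset\ne0$, they have at most two solutions by Lemma 14(a).
- If all $q_w$ vanish, then $q\equiv0$ and $\delta=p_\emptyset$.

Thus (8) holds for a set of at most $4(dL+1)$ constants. Both $d$ and $L$ are computable, which proves the last assertion of the theorem.

*General programs.* Let $\Sigma\subset\mathbb Q[t]$ be the set of letters in the expansions (7) of $p$ and $q$, and let $A\subseteq\Sigma$ consist of the constant letters. Take $B$ from Lemma 13 and put $\mathbb K=\mathbb F_A(x)$.

Ignore the finitely many $t$ at which two letters agree or some letter takes a value in $B\cup\{0\}$. What remains of $(0,\infty)$ is a finite union of open intervals, and we treat each separately. On such an interval the numerical order of the letters is constant. We order $\Sigma$ accordingly.

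Use Theorem 1 to expand the words in (7) in Lyndon words over $\Sigma$. The Lyndon words over $A$ contribute elements of $\mathbb K$ that do not depend on $t$. After moving the constant terms of the exponents into the coefficients, we obtain finite sums
$$p(t)=\sum_M M(t)\sum_{i=0}^nC_{M,i}(t)\,e^{R_i(t)},\qquad q(t)=\sum_M M(t)\sum_{j=0}^n\widetilde C_{M,j}(t)\,e^{R_j(t)}.$$
In these sums:

- $M$ ranges over monomials, including $1$, in Lyndon words that contain a nonconstant letter, and $M(t)$ is the corresponding product of numbers $J_{w(t)}$;
- $C_{M,i}$ and $\widetilde C_{M,j}$ belong to $\mathbb K[t]$;
- $R_0=0,R_1,\dots,R_n$ are distinct rational polynomials with zero constant term.

At a rational $t$ in the interval, distinct Lyndon words evaluate to distinct Lyndon words, and nonconstant letters take values outside $A\cup B$. By Lemma 13, the numbers $M(t)$ are linearly independent over $\mathbb K$. So a tie gives, for each $M$,

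$$\sum_{i=0}^n\big(C_{M,i}(t)-\delta\,\mathbf 1_{M=1,\;i=0}\big)e^{R_i(t)}-\sum_{j=0}^n\widetilde C_{M,j}(t)\,e^{r+R_j(t)}=0. \tag{9}$$

Let $W$ be the $\mathbb Q$-span of $1$ and all coefficients of the polynomials $C_{M,i}$ and $\widetilde C_{M,j}$. Since $t$ and $\delta$ are rational, all coefficients in (9) lie in $W$. Take $S$ from Lemma 14(b) with $N=2n+2$. For $i\ne j$ the polynomial $R_i-R_j$ is nonconstant, so we may ignore the finitely many $t$ at which some such difference lies in $S$.

Partition the nonzero terms of (9) into minimal vanishing subsums. No such subsum contains two terms from the first sum or two from the second. Hence each consists of exactly one term from each sum.

Consider the term with $M=1$ and $i=0$. It is either zero or paired with a term of the second sum. Therefore
$$\delta=C_{1,0}(t)\qquad\text{or}\qquad\delta=C_{1,0}(t)-e^s\,\widetilde C_{1,j}(t)\ \text{ for some }j\text{ and some }s\in S .$$
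This is a finite list of real polynomials in $t$. Apply to their coefficients a $\mathbb Q$-linear map $\mathbb R\to\mathbb Q$ that fixes $1$. Since $t$ and $\delta$ are rational, the equation that held still holds. So $\delta$ is the value at $t$ of one of finitely many rational polynomials.

Finally, if $q(t)\ne0$, then some $\widetilde C_{M,j}(t)$ is nonzero. The corresponding term of (9) is paired with a term of the first sum, so
$$r=R_i(t)-R_j(t)+s\qquad\text{for some }i\text{ and some }s\in S .$$
This is again a finite list of rational polynomials, and (8) follows. ∎

We do not claim that $\Pi_P$ is computable. The procedure does not need to know it.

The program of Section 3 is Gaussian and preserves supports. So, for each number of queries, threshold and domain, there is a finite set of pairs $(\epsilon_{\rm prv},\delta)$ outside which $\mathsf{Refine}$ halts at every rational $\epsilon>0$. In the presence of Laplace noise, constants do not suffice.

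**Example 1.** On input $0$, let the program output $1$. On input $-1$, let it draw $\mathbf r_1\gets\mathsf{Lap}(-1,1/\epsilon)$ and $\mathbf r_2\gets\mathsf{Lap}(0,1/\epsilon)$, and output $1$ if $\mathbf r_1\ge\mathbf r_2$ and $0$ otherwise.

The difference of two independent standard Laplace variables has density $(1+|y|)e^{-|y|}/4$. So on input $-1$ the output is $1$ with probability $(2+\epsilon)e^{-\epsilon}/4$. For $\Phi=\{(0,-1)\}$ and $\epsilon_{\rm prv}=\epsilon<2$, the critical value is $(2-\epsilon)/4$. Hence $\Pi_P$ must contain a nonconstant polynomial.

## 8 Related Work

The closest work is that of Bhusal et al. [3]. The language, the critical set, the approximability of output probabilities, and verification by increasing precision are all theirs. Their theorem covers general computable densities, whereas ours use the arithmetic of the Gaussian and Laplace densities. Proposition 5 shows that some such restriction is needed. Barthe et al. [1] decide privacy for a class of Laplace programs, even for all values of $\epsilon$ at once. Chadha, Sistla and Viswanathan [4] decide a form of pure privacy for an automaton model with unbounded inputs. Neither of these two results allows Gaussian noise.

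Differential relations between Gaussian integrals over a polyhedron and over its faces are known. Koyama [12] studies the associated holonomic systems, and Lasserre [13] uses Stokes' theorem to obtain relations between Gaussian moments. Lemma 7 is in this tradition. What we need from it is that its constants of integration do not depend on the offsets of the facets.

Lemma 9 is an application of [2] and [6]. Fischler and Rivoal [9] give a general algorithm for the algebraic relations among values of E-functions, which could also supply the equality test in $\mathbb F$. It does not test our gaps, because $\kappa$ and the angles are not known to be such values.

The principle behind Lemma 10, that a finitely generated extension of a computable field has a computable presentation, is classical in effective algebra; see Fröhlich and Shepherdson [10]. Gallego-Hernández and Mansutti [11] similarly obtain decidability for a fixed real constant from finite information about its algebraicity. Our contribution is to show that, at fixed width, all instances of the privacy problem live in one such extension.

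Proofs of Schanuel's conjecture and of independence statements for classical periods were announced by OpenAI in 2026; see the accounts in [8, 15]. We do not use them. As far as we know, they do not cover values of the error function.

## 9 Conclusions and Future Work

At every fixed width, differential privacy of DiPGauss programs is decidable for all rational parameters, by an algorithm containing a finite table that we have shown to exist. Without a width bound, an explicit procedure halts outside a finite set of error parameters that does not depend on the budget. For Gaussian programs, this set does not depend on the noise level either.

Three questions remain.

1. Can the tables be made explicit? Showing that $\mathcal G_1$ is empty would prove that the standard normal distribution function is irrational at every nonzero rational point, and we know of no proof of this.
2. Does one algorithm work for all widths? Replace the guard in Proposition 5 by membership of a standard Gaussian vector in a rational cone, or in its complement. This shows that such an algorithm would decide whether the solid angle of a given rational cone equals a given rational number.
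3. Can the running time be bounded? Our proofs give no lower bound on the size of a nonzero gap, and hence no complexity bound.

## References

[1] G. Barthe, R. Chadha, V. Jagannath, A. P. Sistla and M. Viswanathan. Deciding differential privacy for programs with finite inputs and outputs. *LICS*, 2020.

[2] F. Beukers. A refined version of the Siegel–Shidlovskii theorem. *Annals of Mathematics* 163 (2006). arXiv:math/0405549.

[3] B. Bhusal, R. Chadha, A. P. Sistla and M. Viswanathan. Approximate algorithms for verifying differential privacy with Gaussian distributions. *CCS*, 2025. arXiv:2509.08804.

[4] R. Chadha, A. P. Sistla and M. Viswanathan. On linear time decidability of differential privacy for programs with unbounded inputs. *LICS*, 2021.

[5] D. Cox, J. Little and D. O'Shea. *Ideals, Varieties, and Algorithms*. Springer, 4th edition, 2015.

[6] M. Deneufchâtel, G. H. E. Duchamp, Hoang Ngoc Minh and A. I. Solomon. Independence of hyperlogarithms over function fields via algebraic combinatorics. arXiv:1101.4497, 2011.

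[7] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[8] P. Feng. Arithmetic tensor geometry and the cost of sharing information. arXiv:2612.21913, 2026.

[9] S. Fischler and T. Rivoal. Effective algebraic independence of values of E-functions. arXiv:1906.05589, 2019.

[10] A. Fröhlich and J. C. Shepherdson. Effective procedures in field theory. *Philosophical Transactions of the Royal Society A* 248 (1956).

[11] J. Gallego-Hernández and A. Mansutti. On the existential theory of the reals enriched with integer powers of a computable number. arXiv:2502.02220, 2025.

[12] T. Koyama. Holonomic modules associated with multivariate normal probabilities of polyhedra. arXiv:1311.6905, 2013.

[13] J.-B. Lasserre. Computing Gaussian and exponential measures of semi-algebraic sets. arXiv:1508.06132, 2015.

[14] D. E. Radford. A natural ring basis for the shuffle algebra and an application to group schemes. *Journal of Algebra* 58 (1979).

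[15] Li Xiang. Joint algebraic independence of Gamma values, prime logarithms, odd zeta and even beta values. arXiv:2612.21001, 2026.
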